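# A Noisy Copy of the Treatment Makes Double Machine Learning Representative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residuals-on-residuals regression (RORR) averages causal derivatives over a distorted treatment distribution, so it generally misses the Average Causal Derivative (ACD). We show that one synthetic control variable repairs this: the treatment itself, moved up or down by a small step. Our results cover every conditional treatment density, with no positivity, smoothness, or tail condition. The augmented regression attains the best possible trade-off between representativeness and variance, up to an absolute constant. Under a mean-square bound on dose-response slopes, the minimax rate for the ACD at any known density is the Hellinger modulus of continuity of that density at scale $N^{-1/2}$. RORR attains this rate with a step that does not depend on the density. With estimated nuisances it pays one further term, which no estimator can avoid. Finally, under a product-rate condition on the nuisances, we give a single confidence interval that is asymptotically valid for every density and is efficient whenever the efficiency bound is finite and the outcome fit and its slope are consistent.

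## 1 Introduction

The simplest form of Double Machine Learning (DML) predicts an outcome $Y$ and a treatment $T$ from covariates $X$, and then regresses one residual on the other [5, 18]. This residuals-on-residuals regression (RORR) converges to

$$\frac{E[\operatorname{Cov}(T,Y\mid X)]}{E[\operatorname{Var}(T\mid X)]}.$$

When effects are heterogeneous, this ratio does not describe the sampled population [1, 2, 20]. For continuous treatments, Lal and Chou [16] show that it averages causal derivatives at doses that units did not receive. They recommend a binned inverse propensity estimator of the Average Causal Derivative (ACD) instead, and prove its consistency in an additive model with a smooth, positive treatment density.

Existing theory describes two extremes. RORR has the smallest variance among weighted average derivatives under homoskedasticity [10], but it is unrepresentative. The ACD is representative, but its efficient estimation requires a treatment density with finite Fisher information [13, 17]. That requirement excludes uniform and exponential treatments, and every density allowed by the consistency theorem of [16]. This leaves open what a representative effect costs for a general treatment distribution, and whether one must abandon RORR to obtain it.

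We answer both questions. Let $B=\pm1$ be an independent fair sign, fix a step $\ell>0$, and add

$$W=T-\ell B \tag{1}$$

to the controls. In practice, one enters each observation twice, once for each sign, and runs RORR as usual. Let $\rho(\ell)$ be the largest Hellinger distance between the laws of $(T,X)$ and $(T+s,X)$ over $|s|\le\ell$. We prove three main results.

1. Among all positively weighted average derivatives, the best trade-off between variance and representativeness is of order $\rho(\ell)$, and this regression attains it (Theorem 1).
2. At any known density, the minimax rate for the ACD is $\rho(N^{-1/2})$, and the regression attains it with $\ell\asymp N^{-1/2}$ (Theorem 2).
3. The same regression gives confidence intervals whose length is of this order, whether or not the Fisher information is finite (Theorem 3).

Several ingredients have precedents. Classifying shifted duplicates of the data is a known way to estimate density ratios for shift interventions [7], and denoising is a known way to estimate scores [19]. Given $W$, our weights are the overlap weights of [1, 6]. Minimax linear theory expresses optimal weights through a convex program [8, 11], and sieve methods give inference for irregular functionals under approximation and undersmoothing conditions [4]. To our knowledge, the use of (1) as a control and the three results for arbitrary densities are new.

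## 2 Residuals-on-Residuals Regression with a Noisy Control

We observe i.i.d. copies $(Y_i,T_i,X_i)$, $i=1,\dots,N$, of $(Y,T,X)$, with outcomes scaled to lie in $[-1,1]$. We assume unconfoundedness, so that $E[Y\mid T,X]=f(T,X)$, where $f(t,x)=E[Y(t)\mid X=x]$. The dose-response function $f$ need not be additive.

The control $W$ is a function of $T$ and independent noise, so unconfoundedness also holds given $(W,X)$. We study

$$\frac{E[\operatorname{Cov}(T,Y\mid W,X)]}{E[\operatorname{Var}(T\mid W,X)]}. \tag{2}$$

### 2.1 Binary Treatments

The mechanism is easiest to see when $T\in\{0,1\}$. Let $e=\Pr(T=1\mid X)\in(0,1)$ and $v=e(1-e)$.

**Proposition 1.** *Let $W$ equal $T$ flipped with probability $\gamma\in(0,1/2)$, and put $\lambda=\gamma(1-\gamma)/(1-2\gamma)^2$. Then (2) equals $E[w(X)\{f(1,X)-f(0,X)\}]$, where $w\propto v/(v+\lambda)$ and $E[w]=1$. These weights minimize $\lambda E[w^2/v]+E[(w-1)^2]$ subject to $E[w]=1$.*

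*Proof.* Because $T$ is binary, $\operatorname{Cov}(T,Y\mid W,X)=\operatorname{Var}(T\mid W,X)\{f(1,X)-f(0,X)\}$. Bayes' rule gives

$$E[\operatorname{Var}(T\mid W,X)\mid X]=\frac{\gamma(1-\gamma)v}{\operatorname{Var}(W\mid X)}=\frac{\gamma(1-\gamma)v}{\gamma(1-\gamma)+(1-2\gamma)^2v}=\frac{\lambda v}{v+\lambda}.$$

The objective equals $E[w^2(v+\lambda)/v]-1$, and Cauchy–Schwarz shows that its minimizer is proportional to $v/(v+\lambda)$. ∎

As $\gamma$ falls from $1/2$ to $0$, RORR therefore moves from the usual variance-weighted effect to the average treatment effect. Since $E[w^2/v]$ is the variance factor of a weighted effect [6], it follows the efficient frontier along the way. Kwon and Sun [15] derived these weights, and their optimality, from a ridge regression. Here they come from a control variable, and that device extends to continuous treatments.

### 2.2 Continuous Treatments

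Primes denote derivatives in $t$, and $\theta=E[f'(T,X)]$ is the ACD. From now on we make two assumptions.

**(A)** $T$ has a conditional Lebesgue density $p(t\mid x)$.

**(B)** Each $f(\cdot,x)$ is locally absolutely continuous on $\mathbb R$, and $E[G_f(T,X)^2]\le L^2$, where

$$G_f(t,x)=\sup_{s\ne t}\frac{|f(s,x)-f(t,x)|}{|s-t|}.$$

The density may vanish, jump, or be unbounded. Assumption (B), a condition of the type studied in [9], bounds the steepest chord from a unit's own dose in mean square. It holds for every $L$-Lipschitz dose-response and also permits unbounded slopes. If doses lie in an interval, we extend $f$ by constants.

Let $\nu$ be the product of Lebesgue measure and the law of $X$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and $C$ for absolute constants. Put $u=\sqrt p$, and denote shifts by $u_s(t,x)=u(t-s,x)$. Define

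$$H(s)=\|u_s-u\|,\qquad \rho(\ell)=\max_{|s|\le\ell}H(s).$$

The function $H$ is even, continuous, and subadditive. Hence $\rho(2\ell)\le2\rho(\ell)$, and $\rho(\ell)\to0$ as $\ell\to0$. By Plancherel's theorem,

$$H(s)^2=4\int\sin^2(s\xi/2)\,\Lambda(d\xi) \tag{3}$$

for an absolutely continuous probability measure $\Lambda$. Thus $H(s)^2/s^2\to I/4$ as $s\to0$, where $I=4\int\xi^2d\Lambda\in(0,\infty]$ is the Fisher information. In particular, $\ell=O(\rho(\ell))$. If $I<\infty$, then $(u-u_s)/s\to u'$ in $L^2(\nu)$, and the score $S=2u'/u$ satisfies $E[S^2]=I$.

Given $(W,X)$ from (1), the treatment takes only the two values $W\pm\ell$. Define

$$\eta(w,x)=E[B\mid W=w,X=x]=\frac{p(w+\ell\mid x)-p(w-\ell\mid x)}{p(w+\ell\mid x)+p(w-\ell\mid x)},$$

$$c(w,x)=\frac{f(w+\ell,x)-f(w-\ell,x)}{2\ell},\qquad D=E[\eta(W,X)^2].$$

Then $E[T\mid W,X]=W+\ell\eta$. The conditional variance in (2) is $\ell^2(1-\eta^2)$, and the conditional covariance is $\ell^2(1-\eta^2)c$. When $D<1$, the RORR estimand is therefore

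$$\theta_\ell=\frac{E[(1-\eta^2)\,c(W,X)]}{1-D}. \tag{4}$$

For $a,b\ge0$, the ratio $(a^2-b^2)^2/(a^2+b^2)$ lies between $(a-b)^2$ and $2(a-b)^2$, with the convention $0/0=0$. It follows that

$$\tfrac12H(2\ell)^2\le D\le H(2\ell)^2\le4\rho(\ell)^2. \tag{5}$$

To compare (4) with its competitors, we construct a small dose-response function that has a large ACD.

**Lemma 1.** *Fix $\ell>0$ and write $\rho=\rho(\ell)$. There is a function $\varphi(t,x)$, $2$-Lipschitz in $t$ and bounded by $\ell$, such that*

$$E[\varphi'(T,X)]\ge\rho^2,\qquad\|\varphi'u\|\le2\rho,\qquad\|\varphi u\|\le3\ell\rho,\qquad\|G_\varphi u\|\le C_0\rho,$$

*where $C_0$ is an absolute constant.*

*Proof.* Choose $s\in(0,\ell]$ with $H(s)=\rho$. Let

$$g=\frac{p-p_s}{p+p_s},\qquad \Delta=\int g^2(p+p_s)\,d\nu,\qquad\varphi(t,x)=-\int_0^sg(t+r,x)\,dr.$$

Then $|g|\le1$ and $\rho^2\le\Delta\le2\rho^2$. Since $\varphi'(t,x)=g(t,x)-g(t+s,x)$,

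$$E[\varphi']=\int g(p-p_s)\,d\nu=\Delta,\qquad\|\varphi'u\|\le\|gu\|+\|gu_s\|\le\sqrt{2\Delta}\le2\rho.$$

Minkowski's inequality gives $\|\varphi u\|\le\int_0^s\|gu_r\|\,dr\le\ell(\sqrt\Delta+\rho)\le3\ell\rho$.

For the last bound, let $v=\ell^{-1}\int_0^\ell u_r\,dr$. Then $\|u-v\|\le\rho$ and $\|v'\|=H(\ell)/\ell\le\rho/\ell$, so

$$\|(v\varphi)'\|\le\ell\|v'\|+\|\varphi'u\|+2\|u-v\|\le5\rho.$$

Let $M$ be the uncentered Hardy–Littlewood maximal operator in $t$. The identity

$$v(t)\{\varphi(r)-\varphi(t)\}=(v\varphi)(r)-(v\varphi)(t)-\varphi(r)\{v(r)-v(t)\}$$

gives $vG_\varphi\le M((v\varphi)')+\ell M(v')$. Because $M$ is bounded on $L^2(\mathbb R)$, we obtain $\|vG_\varphi\|\le C\rho$. Finally, $G_\varphi\le2$ gives $\|(u-v)G_\varphi\|\le2\rho$. ∎

Call $E[\alpha(T,X)Y]$ a *positively weighted average derivative* if there is a probability density $q$ with respect to $\nu$ such that

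$$E[\alpha\varphi]=\int\varphi'q\,d\nu$$

for every bounded $\varphi$ that is uniformly Lipschitz in $t$. The density $q$ describes the doses and units over which derivatives are averaged, so $\|\sqrt q-\sqrt p\|$ measures unrepresentativeness. The quantity $V=E[\alpha^2]$ is the variance factor used in [10].

**Theorem 1.** *Assume (A) and fix $\ell>0$. Every positively weighted average derivative satisfies*

$$\ell\sqrt V+\|\sqrt q-\sqrt p\|\ge\rho(\ell)/6.$$

*If $D\le1/2$, which holds for all small $\ell$, then $\theta_\ell$ is a positively weighted average derivative with*

$$\ell\sqrt V+\|\sqrt q-\sqrt p\|\le9\rho(\ell).$$

*Proof.* Write $d=\|\sqrt q-u\|$. For the first claim we may assume $d\le\rho$. Take $\varphi$ from Lemma 1. Using $|p-q|\le2u|u-\sqrt q|+(u-\sqrt q)^2$,

$$\rho^2\le\int\varphi'(p-q)\,d\nu+E[\alpha\varphi]\le4\rho d+2d^2+3\ell\rho\sqrt V\le6\rho(d+\ell\sqrt V).$$

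For the second claim, take $\alpha=E[B-\eta\mid T,X]/\{\ell(1-D)\}$. Since $E[B\mid T,X]=0$, Jensen's inequality and (5) give $\ell\sqrt V\le2\sqrt D\le4\rho$.

By (4), $q$ is obtained by reweighting the law of $(W,X)$ by $(1-\eta^2)/(1-D)$ and then adding to $W$ an independent $U$, uniform on $[-\ell,\ell]$. The squared Hellinger distance created by the reweighting is

$$2-\frac{2E\sqrt{1-\eta^2}}{\sqrt{1-D}}\le2-2\sqrt{1-D}\le2D\le8\rho^2.$$

Adding $U$ cannot increase this distance. Without the reweighting, $W+U$ is $T$ plus an independent shift of size at most $2\ell$. By convexity of squared Hellinger distance, the law of $(W+U,X)$ is within $\rho(2\ell)\le2\rho$ of $p$. Hence $d\le(\sqrt8+2)\rho\le5\rho$. ∎

Thus no positive weighting, even one tailored to $p$, improves on the control (1) by more than a constant factor.

Theorem 1 does not yet bound the bias for the ACD. Under (B), $f'$ can be very large where $p$ is small, and $q$ may put mass there. The next lemma controls such regions through nearby points where $p$ is larger.

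**Lemma 2.** *Let $F$ be absolutely continuous on a compact interval $J$, with $\int_JF'=0$. Suppose that $|F(s)-F(t)|\le\Gamma(t)|s-t|$ for almost every $t\in J$ and all $s\in J$. Let $u\in L^2(J)$ be nonnegative with mean $\bar u$. Then*

$$\Big|\int_JF'u^2\Big|\le15\,\|\Gamma u\|_{L^2(J)}\,\|u-\bar u\|_{L^2(J)}.$$

*Proof.* Call the two norms $K$ and $e$, and note that $|F'|\le\Gamma$ almost everywhere. The set $A=\{u<\bar u/2\}$ satisfies $\bar u^2|A|\le4e^2$. If $|A|>|J|/2$, then $\|u\|_{L^2(J)}\le e+\bar u|J|^{1/2}\le4e$, and Cauchy–Schwarz finishes the proof.

Otherwise we use Riesz's rising sun lemma (see [14]). It states that if an integrable function has mean at most $a$ on $J$, then there are at most countably many disjoint subintervals on each of which its mean equals $a$, and outside which it is at most $a$ almost everywhere. Applied to $1_A$ with $a=1/2$, it yields intervals $J_k$ with $|J_k\cap A|=|J_k|/2$ whose union $O$ covers $A$ up to a null set. Since $\int_JF'=0$,

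$$\int_JF'u^2=\int_{J\setminus O}F'(u^2-\bar u^2)+\int_OF'u^2-\bar u^2\int_OF'.$$

Outside $O$ we have $u+\bar u\le3u$, so the first term is at most $3Ke$ in absolute value. Since $|O|=2|A|$, we have $\|u\|_{L^2(O)}\le4e$, so the second is at most $4Ke$.

For the third, $|\int_{J_k}F'|\le|J_k|\Gamma(t)$ for almost every $t\in J_k$. Averaging over $t\in J_k\setminus A$ and summing over $k$ gives

$$\bar u^2\Big|\int_OF'\Big|\le2\bar u^2\int_{O\setminus A}\Gamma\le4\bar u\int_{O\setminus A}\Gamma u\le4\bar uK|A|^{1/2}\le8Ke.\qquad∎$$

Define $\beta_\ell=E[(1-\eta^2)\{c(W,X)-\theta\}]$, which equals $(1-D)(\theta_\ell-\theta)$ when $D<1$.

**Proposition 2.** *Under (A) and (B), $|\beta_\ell|\le128L\rho(\ell)$. For each fixed law, $\beta_\ell=o(\rho(\ell))$ as $\ell\to0$.*

*Proof.* Let $\Gamma_\ell(t,x)$ be the supremum of the distance between $f'(t,x)$ and the chord slope of $f(\cdot,x)$, over intervals that contain $t$ and have length at most $2\ell$. Each such slope is at most $G_f(t,x)$ in absolute value. Thus $\Gamma_\ell\le2G_f$, and $\Gamma_\ell\to0$ wherever $f$ is differentiable. It follows that $\gamma_\ell=\|\Gamma_\ell u\|$ is at most $2L$ and tends to zero.

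Put $A(r)=E[c(T+r,X)]$, and let $\bar A$ be its average over $[-\ell,\ell]$. We decompose

$$\beta_\ell=\underbrace{-E[\eta^2\{c(W,X)-\theta\}]}_{\text{(I)}}+\underbrace{E[c(W,X)]-\bar A}_{\text{(II)}}+\underbrace{\bar A-\theta}_{\text{(III)}}.$$

*Term (I).* We have $|c(W,X)|\le G_f(T,X)$ and $|\theta|\le L$. Hence

$$|\text{(I)}|\le\sqrt D\,\{E[\eta^2(G_f+L)^2]\}^{1/2}\le4L\rho.$$

By (5), $\eta\to0$ in probability, so dominated convergence makes this term $o(\rho)$.

*Term (II).* For $|r|\le\ell$ we have $\|cu_r\|\le L$ and

$$A(r)-A(0)=\langle cu_r+cu,\;u_r-u\rangle.$$

Both $E[c(W,X)]$ and $\bar A$ are symmetric averages of $A(r)$, so $|\text{(II)}|\le4L\rho$.

Moreover, $\|cu_r-(f'u)_r\|\le\gamma_\ell$. Hence $cu_r\to f'u$ in $L^2(\nu)$, uniformly in $|r|\le\ell$, and

$$A(r)+A(-r)-2A(0)=2\langle f'u,\;u_r+u_{-r}-2u\rangle+o(\rho).$$

If $f'u$ is replaced by any $\psi$ with $\psi,\psi''\in L^2(\nu)$, the inner product is at most $\ell^2\|\psi''\|=o(\rho)$ in absolute value. Such $\psi$ are dense, and $\|u_r+u_{-r}-2u\|\le2\rho$. Therefore (II) is $o(\rho)$.

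*Term (III).* Partition the line into intervals $J$ of length $2\ell$, with a uniformly random offset. The center of the interval containing $t$ is uniform on $[t-\ell,t+\ell]$. Thus (III) is the average, over the offset and $x$, of $\sum_J\int_J(s_J-f')u^2$, where $s_J$ is the chord slope over $J$.

Apply Lemma 2 to $F(t)=f(t,x)-s_Jt$ with $\Gamma=2\Gamma_\ell$. For each offset and $x$,

$$\sum_J\int_J(u-\bar u_J)^2=\frac1{4\ell}\sum_J\iint_{J\times J}\{u(t)-u(s)\}^2\le\frac1{4\ell}\int_{-2\ell}^{2\ell}\int(u-u_r)^2\,dt\,dr.$$

The right side has mean at most $4\rho^2$ over $x$. Cauchy–Schwarz gives $|\text{(III)}|\le60\gamma_\ell\rho$, which is at most $120L\rho$ and is $o(\rho)$. ∎

In particular, $\theta_\ell$ converges to the ACD for every treatment density.

## 3 Numerical Example

Consider the combination emphasized in [16]: a right-skewed treatment with diminishing returns. Omit covariates, let $T$ be standard exponential, and let $f(t)=1-e^{-t}$ for $t\ge0$. The ACD is $1/2$, whereas ordinary RORR converges to $1/4$.

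With the control (1), $\eta=1$ for $w<\ell$ and $\eta=-\tanh\ell$ for $w>\ell$. The density $q$ is that of $T$ plus an independent uniform variable on $[0,2\ell]$. Direct integration gives

$$\theta_\ell=\frac{1-e^{-2\ell}}{4\ell},\qquad V=\frac{e^{2\ell}-1}{4\ell^2}.$$

| Control | Estimand | Variance factor $V$ |
|---|---:|---:|
| None | 0.250 | 1.00 |
| $\ell=0.5$ | 0.316 | 1.72 |
| $\ell=0.1$ | 0.453 | 5.54 |
| $\ell=0.01$ | 0.495 | 50.50 |

*Table 1. Population values of RORR with and without the noisy control. The ACD is 0.5.*

The growth of $V$ is unavoidable. Here $\rho(\ell)^2=2(1-e^{-\ell/2})\sim\ell$. Theorem 1 then implies that any weighting within a small Hellinger distance $d$ of $p$ has $V\ge1/(Cd^2)$.

## 4 Optimal Estimation and Inference

We now turn to the sample regression. Let $\hat\eta$ and $\hat m$ estimate $\eta$ and $m(w,x)=E[Y\mid W=w,X=x]$. Both take values in $[-1,1]$ and are trained on an independent sample. Let $\varepsilon$ and $\delta$ be their respective root mean squared errors under the law of $(W,X)$. Expectations in this section are conditional on the fits and on $\ell$.

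Each unit contributes two rows, $b=\pm1$. With both fits evaluated at $(T_i-b\ell,X_i)$, the residuals are $\widetilde T_{ib}=\ell(b-\hat\eta_{ib})$ and $\widetilde Y_{ib}=Y_i-\hat m_{ib}$. Define

$$n_i=\frac1{2\ell^2}\sum_b\widetilde T_{ib}\widetilde Y_{ib},\qquad\omega_i=\frac1{2\ell^2}\sum_b\widetilde T_{ib}^2,\qquad\hat\theta=\frac{\bar n}{\max(\bar\omega,1/2)},$$

where bars denote sample means. Apart from the floor on the denominator, this is the usual RORR coefficient. We also write

$$\nabla\hat m=\frac{\hat m(T+\ell,X)-\hat m(T-\ell,X)}{2\ell}.$$

Let $\mathcal R_N$ be the minimax root mean squared error for $\theta$ when the law of $(T,X)$ is known and the outcome law ranges over (B).

**Theorem 2.** *Assume (A) and (B).*

*(a) For all $N$ and $\ell>0$,*

$$\{E(\hat\theta-\theta)^2\}^{1/2}\le C\left\{\Big(L+\frac1{\ell\sqrt N}\Big)(\rho(\ell)+\varepsilon)+\frac{\varepsilon\delta}{\ell}+\frac{\operatorname{sd}(\nabla\hat m)}{\sqrt N}\right\}.$$

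*(b) Let $\ell=1/(L\sqrt N)$ and $\rho=\rho(\ell)$. Then*

$$C^{-1}L\rho\min(1,\sqrt N\rho)\le\mathcal R_N\le CL\rho,$$

*and $\hat\theta$ attains the upper bound with $\hat\eta=\eta$ and $\hat m=0$. In particular, $\mathcal R_N\asymp\rho(N^{-1/2})$ for every fixed density and $L>0$.*

*Proof.* We first record some identities. Let $a=(\hat\eta_++\hat\eta_-)/2$ and $d=(\hat\eta_+-\hat\eta_-)/2$, where the subscripts index a unit's two rows. Put $\hat D=E[a^2+d^2]=E[\hat\eta^2]$, so that $|\sqrt{\hat D}-\sqrt D|\le\varepsilon$. Expanding the definitions gives

$$n=\nabla\hat m+\zeta,\qquad\zeta=-\frac1{2\ell}\sum_b\hat\eta_b\widetilde Y_b,\qquad\omega-1=a^2+d^2-2d. \tag{6}$$

Consequently,

$$E[\zeta^2]\le4\hat D/\ell^2,\qquad E[(\omega-1)^2]\le9\hat D. \tag{7}$$

Let $R=n-\theta\omega$. Both $B-\eta$ and $Y-m$ have mean zero given $(W,X)$, so

$$E[R]=\beta_\ell+\ell^{-1}E[(\hat\eta-\eta)(\hat m-m)]-\theta\varepsilon^2. \tag{8}$$

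For (a), the floor changes $\bar\omega$ by at most $|\bar\omega-1|$. Hence $|\hat\theta-\theta|\le2|\bar R|+2L|\bar\omega-1|$. By (6) and (7),

$$\operatorname{sd}(R)\le\operatorname{sd}(\nabla\hat m)+(2/\ell+3L)\sqrt{\hat D}.$$

The claim follows from (7), (8), Proposition 2, and the bounds $\sqrt{\hat D}\le2\rho+\varepsilon$ and $\varepsilon\le2$.

The upper bound in (b) is a special case of (a). For the lower bound, take $\varphi$ from Lemma 1 and set

$$k=\min(1/6,1/C_0)\,\frac L\rho\,\min(1,\sqrt N\rho).$$

Let $Y\in\{-1,1\}$ have conditional mean either $0$ or $k\varphi$. Both choices are admissible, because $|k\varphi|\le k\ell\le1$ and $k\|G_\varphi u\|\le L$. Their ACDs differ by at least $k\rho^2$.

The chi-squared divergence for one observation is $k^2\|\varphi u\|^2\le1/(4N)$. The two sample laws are therefore within total variation $\frac12(e^{1/4}-1)^{1/2}<\frac12$, and Le Cam's two-point bound gives $\mathcal R_N\ge k\rho^2/4$. The final claim follows from $\ell=O(\rho(\ell))$ and $\rho(2\ell)\le2\rho(\ell)$. ∎

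For example, a Gamma treatment with shape $k$ and unit scale has $\Lambda(d\xi)\propto(1+4\xi^2)^{-(k+1)/2}d\xi$. By (3), its minimax rate is $N^{-k/4}$ for $k<2$, $\sqrt{\log N/N}$ for $k=2$, and $N^{-1/2}$ for $k>2$. The same step is optimal in all three regimes.

When the density is estimated, Theorem 2(a) includes the product $\varepsilon\delta/\ell$. The next result shows that no method can remove it using only the accuracy of the fits. The proof adapts the random-cell technique of [3, 12].

**Proposition 3.** *Let $\ell=1/(L\sqrt N)$. Fix a reference law of $(T,X)$ satisfying (A), with $X$ atomless and modulus $\rho_0=\rho_0(\ell)\ge N^{-1/2}$. Let $\hat\eta$ be its function $\eta$, and let $\hat m=0$. For $\varepsilon\in[0,1]$ and $\delta\in[N^{-1/2},1]$, consider all laws satisfying (A) and (B) with nuisance errors at most $\varepsilon$ and $\delta$ and with $\rho(\ell)\le2\rho_0+\varepsilon$. Up to absolute constants, the minimax root mean squared error over this class is*

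$$\min\{L,\;L\rho_0+\varepsilon\delta/\ell\},$$

*and $\hat\theta$, clipped to $[-L,L]$, attains it.*

*Proof.* Since $L\varepsilon\le\varepsilon\delta/\ell$, the upper bound follows from Theorem 2(a). The two laws used for Theorem 2(b) belong to the class, because they have $E[m^2]\le E[f^2]\le1/N$. They give the lower bound $L\rho_0/C$.

For the other term, put $\lambda=\delta/L$ and $\kappa=\frac14\min(1,\varepsilon\lambda/\ell)$. Split the covariate space into $K$ cells of equal probability, and give each an independent uniform phase $U_j\in[0,2\pi]$. For $x$ in cell $j$, let

$$\vartheta=t/\lambda+U_j,\qquad r=1+\kappa\cos\vartheta,\qquad f=\frac{\delta\sin\vartheta}{2r}.$$

Reweight the reference law by $r/Z$, where $Z\in[3/4,5/4]$ is the normalizing constant. Let $Y\in\{-1,1\}$ have conditional mean $f$.

We have $|f|\le\delta$, $|f'|\le L$, and $|(\log r)'|\le\varepsilon/(3\ell)$. Because $\eta=\tanh\{\frac12\log(p(w+\ell\mid x)/p(w-\ell\mid x))\}$, the last bound shows that $\eta$ moves by at most $\varepsilon$. It also gives $\rho(\ell)\le\sqrt{5/3}\,(\rho_0+\varepsilon/6)$. Thus every such law is in the class.

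Now fix $N$ and let $K\to\infty$. By the law of large numbers, $Z\to1$ in probability. The ACD converges in probability to the phase average of

$$rf'=\tfrac L2\,(\cos\vartheta+\kappa\sin^2\vartheta/r),$$

which is at least $L\kappa/5$.

Compare this mixture with the reference law in which $Y$ is an independent fair sign and the ACD is zero. One observation has the bounded likelihood ratio $(r+\frac12Y\delta\sin\vartheta)/Z$, whose numerator has phase average one. With probability tending to one, the $N$ observations lie in different cells. The total variation distance between the two sample laws therefore tends to zero. The minimax error is thus at least $L\kappa/C$, and $4L\kappa=\min(L,\varepsilon\delta/\ell)$. ∎

For inference, we use the standard error $\hat s$ defined by

$$\hat s^2=\frac1{N^2}\sum_{i=1}^N\left\{(n_i-\hat\theta\omega_i)^2+\frac{(\omega_i-1)^2}{\ell^2}\right\}.$$

The first term is the variance estimate clustered by unit. The second accounts for units in sharp spikes of the density, which receive little weight and so contribute bias but little variance.

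We draw one step $\ell$ for the whole dataset, uniformly from $[\ell_0,2\ell_0]$ and independently of the data, where $\ell_0\sqrt N$ is any fixed positive constant. The draw prevents the step from matching a periodic feature of $p$.

**Theorem 3.** *Fix a law satisfying (A) and (B), with $\operatorname{Var}(Y\mid T,X)\ge\tau^2>0$. Suppose that the following hold in probability:*

*(i) $\varepsilon/\sqrt D\to0$ and $\sqrt N\,\delta\,\varepsilon/\sqrt D\to0$;*

*(ii) $\hat m(T\pm\ell,X)\to f_\infty$ and $\nabla\hat m\to g_\infty$ in mean square, for some fixed square-integrable functions $f_\infty,g_\infty$ of $(T,X)$.*

*Then $\hat s=O_p(\rho(N^{-1/2}))$ and, for every $z>0$,*

$$\liminf_{N\to\infty}\Pr(|\hat\theta-\theta|\le z\hat s)\ge2\Phi(z)-1.$$

*If $I<\infty$, the coverage converges to $2\Phi(z)-1$, and*

$$\hat\theta=\frac1N\sum_{i=1}^N\psi_i+o_p(N^{-1/2}),\qquad\psi=g_\infty-S\,(Y-f_\infty).$$

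*When $f_\infty=f$ and $g_\infty=f'$, the function $\psi-\theta$ is the efficient influence function of Newey and Stoker [17].*

*Proof.* **Step 1: the bias is negligible.** Let $k(\xi)=\min(1,\ell_0^2\xi^2)$. By (3) and (5),

$$\rho(\ell)^2\le4\int k\,d\Lambda,\qquad D\ge2\int\sin^2(\ell\xi)\,d\Lambda.$$

Fix $\gamma\in(0,1/2)$ and call $\xi$ bad if $\sin^2(\ell\xi)<\gamma^2k(\xi)$. If $\ell_0|\xi|\le1$, then $\xi$ is never bad. Otherwise $\ell|\xi|$ is uniform on an interval of length greater than one, so $\xi$ is bad with probability at most $5\gamma$.

By Markov's inequality, with probability at least $1-10\gamma$ the bad frequencies carry at most half of the measure $k\,d\Lambda$. In that event $D\ge\gamma^2\rho(\ell)^2/4$. Hence $\rho(\ell)=O_p(\sqrt D)$. Proposition 2, (8), and (i) now give $E[R]=o_p(\sqrt D)$.

By passing to almost surely convergent subsequences and conditioning, we may treat $\ell$ and the fits as deterministic sequences satisfying (i), (ii), and $E[R]=o(\sqrt D)$. Bounded convergence then restores the unconditional statements.

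**Step 2: the scale.** Put $Q=(\omega-1)/\ell$ and $\sigma^2=\operatorname{Var}(R)+E[Q^2]$. By (6), the coefficient of $Y$ in $R$ is $-a/\ell$, so $\operatorname{Var}(R)\ge\tau^2E[a^2]/\ell^2$. Also by (6),

$$|d|\le|2d-d^2|\le|\omega-1|+|a|.$$

Thus $a^2+d^2\le3a^2+2(\omega-1)^2$, and $\sigma^2\ge\tau^2\hat D/(3\ell^2)$.

Conversely, (7) and (ii) give $\sigma^2=O(1+\hat D/\ell^2)$. We have $\hat D/D\to1$ by (i), and $\liminf D/\ell^2\ge I/2>0$ by (5). Therefore

$$\sigma\asymp\sqrt D/\ell\asymp\sqrt{ND},\qquad\sqrt N\,E[R]=o(\sigma). \tag{9}$$

**Step 3: the Lindeberg condition.** Suppose first that $I=\infty$. Then $\sigma\to\infty$. Both $\zeta$ and $Q$ are bounded by $3/\ell=o(\sqrt N\sigma)$, and $R-\zeta$ has mean square $O(1)=o(\sigma^2)$. Hence $(R,Q)/\sigma$ satisfies the Lindeberg condition.

Suppose next that $I<\infty$. For $b=\pm1$,

$$\frac{u(t,x)\,\eta(t-b\ell,x)}{\ell}=\frac{u-u_{2b\ell}}{b\ell}\cdot\frac{u(u+u_{2b\ell})}{u^2+u_{2b\ell}^2}.$$

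The first factor tends to $2u'$ in $L^2(\nu)$. The second is bounded by $2$, vanishes where $u=0$, and tends to one locally in measure on $\{u>0\}$. Thus $\eta(T-b\ell,X)/\ell\to S$ in mean square. The same holds for $\hat\eta_b/\ell$, because $\varepsilon=o(\sqrt D)=o(\ell)$.

Since $\hat\eta_b$ and $\widetilde Y_b$ are bounded, (6) and (ii) imply that $R\to\psi-\theta$ and $Q\to0$ in mean square. The Lindeberg condition again follows.

**Step 4: studentization.** Along any subsequence on which $\operatorname{Var}(R)/\sigma^2\to r\in[0,1]$, the Lindeberg theorem and (9) give $\sqrt N\bar R/\sigma\Rightarrow\mathcal N(0,r)$. The weak law for triangular arrays gives

$$\frac1{N\sigma^2}\sum_i(R_i^2+Q_i^2)\overset{p}{\to}1.$$

By (7), $\bar\omega\to1$ in probability. With probability tending to one, the floor is therefore inactive and $\hat\theta-\theta=\bar R/\bar\omega=o_p(1)$. Each $n_i-\hat\theta\omega_i$ differs from $R_i$ by at most $4|\hat\theta-\theta|=o_p(\sigma)$, so $N\hat s^2/\sigma^2\to1$ in probability.

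Every subsequential limit of $(\hat\theta-\theta)/\hat s$ is thus a centered normal with variance at most one. This proves the coverage bound. The order of $\hat s$ follows from (5) and (9).

If $I<\infty$, then $r=1$. Mean-square convergence and (9) give $E[\psi]=\theta$. They also show that $\sqrt N\{\bar R-(\bar\psi-\theta)\}$ has vanishing mean and variance, which proves the expansion. ∎

**Practical guidance.** Duplicate the data with $W=T\pm\ell$, keeping both rows of a unit in the same fold. Fit a classifier for the sign and a regression for the outcome, and run RORR. No step divides by an estimated density. When $I<\infty$, the expansion shows that averaging over a fixed number of cross-fitting folds gives full-sample precision.

Condition (i) is the usual DML product rate, with the first-stage error measured relative to the size of $\eta$. When $I<\infty$, it corresponds to the condition on the score in [13]. It holds automatically when doses are assigned by a known randomized rule. Condition (ii) does not require a correct outcome model, and $\hat m=0$ satisfies it.

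## 5 Application to Bounded Treatments

We now apply the results to the treatment distributions in the consistency theorem of [16]. Let $T\in[0,1]$, with a conditional density that is uniformly bounded below and uniformly Lipschitz on that interval. The jumps at the endpoints give $\rho(\ell)^2\asymp D\asymp\ell$. Hence $I=\infty$, and standard root-$N$ inference does not apply. By Theorem 2, the minimax rate under (B) is $N^{-1/4}$.

The leading part of the first stage is known here. We have $\eta=1$ for $w<\ell$, $\eta=-1$ for $w>1-\ell$, and $\eta=O(\ell)$ in between. Let $\hat\eta$ equal $\pm1$ on the two boundary strips and zero in between. Then $\varepsilon=O(\ell)$, and condition (i) holds as soon as $\delta=o_p(N^{-1/4})$.

Any outcome fit with this accuracy that also satisfies (ii) therefore yields a valid interval for the ACD of length $O_p(N^{-1/4})$. This requires no fitted treatment model, no additivity, and no continuity of $f'$.

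## 6 Conclusion

The unrepresentative weights of RORR can be corrected through the choice of controls. Conditioning on a noisy copy of the treatment makes the remaining treatment variation local and nearly equal across units. For every treatment density, the resulting regression is within a constant of the best trade-off between variance and representativeness, and one Hellinger modulus determines the minimax rate for the ACD.

The results have limits. Coverage in Theorem 3 is pointwise in the data-generating law, and condition (i) can be demanding for a rough, unknown density. Optimality refers to (B), and stronger restrictions on $f$ can permit faster rates. Finally, (A) excludes atoms, at which derivatives are not identified without further assumptions. For a zero-inflated treatment, our results apply to the units with continuously distributed positive doses.

## References

1. Angrist, J.D.: Estimating the labor market impact of voluntary military service using Social Security data on military applicants. Econometrica 66 (1998)
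2. Aronow, P.M., Samii, C.: Does regression produce representative estimates of causal effects? American Journal of Political Science 60 (2016)
3. Balakrishnan, S., Kennedy, E.H., Wasserman, L.: The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116
4. Chen, X., Pouzo, D.: Sieve Wald and QLR inferences on semi/nonparametric conditional moment models. Econometrica 83 (2015)
5. Chernozhukov, V., et al.: Double/debiased machine learning for treatment and structural parameters. Econometrics Journal 21 (2018)
6. Crump, R.K., Hotz, V.J., Imbens, G.W., Mitnik, O.A.: Dealing with limited overlap in estimation of average treatment effects. Biometrika 96 (2009)
7. Díaz, I., Williams, N., Hoffman, K.L., Schenck, E.J.: Nonparametric causal effects based on longitudinal modified treatment policies. Journal of the American Statistical Association 118 (2023)
8. Donoho, D.L.: Statistical estimation and optimal recovery. Annals of Statistics 22 (1994)
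9. Hajłasz, P.: Sobolev spaces on an arbitrary metric space. Potential Analysis 5 (1996)
10. Hines, O., Diaz-Ordaz, K., Vansteelandt, S.: Optimally weighted average derivative effects. arXiv:2308.05456
11. Hirshberg, D.A., Wager, S.: Augmented minimax linear estimation. Annals of Statistics 49 (2021)
12. Jin, J., Syrgkanis, V.: Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341
13. Klyne, H., Shah, R.D.: Average partial effect estimation using double machine learning. arXiv:2308.09207
14. Korenovskyy, A.A., Lerner, A.K., Stokolos, A.M.: On a multidimensional form of F. Riesz's "rising sun" lemma. Proceedings of the American Mathematical Society 133 (2005)
15. Kwon, S., Sun, L.: Estimating treatment effects under bounded heterogeneity. arXiv:2510.05454
16. Lal, A., Chou, W.: Estimating representative causal effects with double machine learning. arXiv:2506.07462
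17. Newey, W.K., Stoker, T.M.: Efficiency of weighted average derivative estimators and index models. Econometrica 61 (1993)
18. Robinson, P.M.: Root-N-consistent semiparametric regression. Econometrica 56 (1988)
19. Vincent, P.: A connection between score matching and denoising autoencoders. Neural Computation 23 (2011)
20. Yitzhaki, S.: On using linear regressions in welfare economics. Journal of Business & Economic Statistics 14 (1996)
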